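\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\pair}[2]{\lfloor #1,#2\rfloor}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Relatively bounded perturbations of monotone\\ linear relations and quasi-reflexive spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
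\maketitle

\begin{abstract}\noindent
Br\'ezis, Crandall and Pazy proved that, in a reflexive space, maximal monotonicity survives a maximally monotone perturbation of relative bound less than one. We show that, when the unperturbed operator is a linear relation, their theorem holds in a real Banach space $X$ if and only if $X$ is quasi-reflexive, that is, $\dim X^{**}/X<\infty$. The same is true of the Kato--Rellich theorem for self-adjoint relations from $X$ to $X^*$. Every other space carries two maximally monotone skew relations, the second of relative bound zero, whose sum has more than one maximally monotone extension. If the space is separable, both can be taken single-valued and densely defined.

We also treat relative bound one. In a quasi-reflexive space, such a perturbation of a maximally monotone linear relation gives a sum with a unique maximally monotone extension. If the perturbation is linear, the closure of the sum has codimension at most $\dim X^{**}/X$ in that extension, and equality occurs after a suitable renorming.
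\end{abstract}

\section{Introduction}

In what follows, $X$ is a real Banach space, regarded as a subspace of $X^{**}$, and $\scal{\cdot}{\cdot}$ pairs $X^{**}$ with $X^*$. The space $X$ is \emph{quasi-reflexive} if $\dim X^{**}/X<\infty$. James's space is the classical nonreflexive example.

For $A\colon X\To X^*$, the symbols $\gra A$, $\dom A$ and $\ran A$ denote the graph, domain and range, and
\[
|Ax|:=\inf\{\|x^*\|\mid x^*\in Ax\}\qquad(x\in\dom A).
\]
A pair $(x,x^*)\in X\times X^*$ is \emph{monotonically related} to $\gra A$ if $\scal{x-a}{x^*-a^*}\ge0$ for all $(a,a^*)\in\gra A$. The operator $A$ is \emph{monotone} if every point of $\gra A$ has this property, and \emph{maximally monotone} if, in addition, no other point has it.

A \emph{linear relation} is an operator whose graph is a linear subspace. Given $\sigma\in\{1,-1\}$, we call a linear relation $A$ \emph{$\sigma$-symmetric} if
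\[
\scal{x}{y^*}=\sigma\scal{y}{x^*},\quad\forall (x,x^*),(y,y^*)\in\gra A.
\]
These are the \emph{symmetric} relations when $\sigma=1$ and the \emph{skew} relations when $\sigma=-1$. A symmetric relation $A$ is \emph{self-adjoint} if its graph contains every $(x,x^*)\in X\times X^*$ such that $\scal{x}{a^*}=\scal{a}{x^*}$ for all $(a,a^*)\in\gra A$.

We use notation close to that of \cite{Si}. Let $Z:=X\times X^*$ carry the sum norm. We identify $Z^*$ with $X^{**}\times X^*$, under the maximum norm, through
\[
\pair{(x,x^*)}{(y^{**},y^*)}:=\scal{x}{y^*}+\scal{y^{**}}{x^*}.
\]
Thus $Z$ is a closed subspace of $Z^*$ of codimension $\dim X^{**}/X$. The annihilator of $L\subseteq Z$ in $Z^*$ is $L^\perp$. We set $q(y^{**},y^*):=\scal{y^{**}}{y^*}$, so that
\[
q(g+h)=q(g)+\pair{g}{h}+q(h),\quad\forall g\in Z,\ h\in Z^*.
\]

\section{Relatively bounded perturbations}

Let $A,B\colon X\To X^*$. We say that $B$ is \emph{dominated} by $A$ if $\dom A\subseteq\dom B$ and every $z\in\overline{\dom A}$ admits a neighbourhood $U$ and constants $k\in[0,1]$, $C\ge0$ with
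\begin{equation}\label{e:dom}
|Bx|\le k|Ax|+C,\quad\forall x\in U\cap\dom A.
\end{equation}
If one can always take $k<1$, then $B$ is \emph{strictly dominated} by $A$. For linear relations, homogeneity turns \eqref{e:dom} into the familiar estimate
\begin{equation}\label{e:lin}
|Bx|\le k|Ax|+C\|x\|,\quad\forall x\in\dom A.
\end{equation}
If \eqref{e:lin} holds for every $k>0$, with $C$ depending on $k$, then $B$ has \emph{relative bound zero}.

Br\'ezis, Crandall and Pazy \cite{BCP} showed that the sum of two maximally monotone operators on a reflexive space is maximally monotone when $\dom A\subseteq\dom B$ and \eqref{e:dom} holds on each bounded set with some $k<1$. This is the monotone counterpart of the Kato--Rellich theorem \cite{Kato}. It needs no interiority or closedness assumption on the domains. Simons \cite[Theorem~34.3]{Si} generalized it, still in reflexive spaces. Bauschke, Borwein, Wang and Yao \cite{BC} then used an unbounded skew operator to refute a conjugation formula that would have implied Simons' theorem. So the usual convex-analytic route to sum theorems does not reveal where the Br\'ezis--Crandall--Pazy theorem is valid.

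Outside reflexive spaces, some restriction on $A$ is needed. Yang \cite{Yang} has constructed nonlinear maximally monotone operators on $c_0$ and $\ell^1$ whose maximality is destroyed by adding a bounded positive operator of rank one; see also \cite{Bot}. For a maximally monotone \emph{linear} relation $A$, by contrast, several sum theorems hold in every Banach space. They cover maximally monotone $B$ with $\dom A\cap\operatorname{int}\dom B\ne\varnothing$ (Borwein and Yao \cite{BY}), and linear ones with $\dom A-\dom B$ closed (Voisei \cite{Vo}). Closest to \eqref{e:dom} is the theorem of Verona and Verona \cite{VV}, in which $|Bx|$ is locally bounded and $\dom B$ is closed, convex and subject to a qualification condition. We therefore ask the following.

\begin{problem}\label{p:one}
In which Banach spaces is $A+B$ maximally monotone whenever $A$ is a maximally monotone linear relation and $B$ is a maximally monotone operator strictly dominated by $A$?
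\end{problem}

Theorem~\ref{t:main} shows that these are exactly the quasi-reflexive spaces. Our second question concerns $k=1$. For self-adjoint operators in Hilbert space, W\"ust \cite{Wu} proved that the closure of the sum is then self-adjoint.

\begin{problem}\label{p:two}
Let $A$ and $B$ be maximally monotone linear relations, with $B$ dominated by $A$. How far can the closure of $A+B$ be from maximal?
\end{problem}

Section~\ref{s:aux} gathers the background material. Problem~\ref{p:one} is solved in Section~\ref{s:main}. In Section~\ref{s:end} we show that, in a quasi-reflexive space, the largest codimension arising in Problem~\ref{p:two}, over all equivalent norms, is $\dim X^{**}/X$.

\section{Auxiliary results}\label{s:aux}

The first fact consists of standard consequences of the definition of maximality.

\begin{fact}\label{f:closed}
Let $A\colon X\To X^*$ be maximally monotone. Its values are convex and weak$^*$ closed, so the infimum defining $|Ax|$ is attained. If a bounded net $(x_\alpha,x_\alpha^*)$ in $\gra A$ satisfies $x_\alpha\to x$ in norm and $x_\alpha^*\to x^*$ weak$^*$, then $(x,x^*)\in\gra A$. If $A$ is a linear relation, then $A0=(\dom A)^\perp$.
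\end{fact}

\begin{fact}[Dixmier]\label{f:Dix}
{\rm(See \cite{Dix}.)} Let $W$ be a Banach space, and let $\Phi\subseteq W^{**}$ be a finite-dimensional subspace with $\Phi\cap W=\{0\}$. Let $V\subseteq W^*$ be the common kernel of $\Phi$. Then there is $\gamma>0$ such that
\[
\sup\{\scal{w}{v}\mid v\in V,\ \|v\|\le1\}=\operatorname{dist}(w,\Phi)\ge\gamma\|w\|,\quad\forall w\in W.
\]
\end{fact}

\begin{fact}[Davis and Johnson]\label{f:DJ}
{\rm(See \cite[Theorem~2]{DJ} and \cite[proof of Lemma~1]{Os}.)} If $X$ is not quasi-reflexive, then there are a basic sequence $(e_n)$ in $X$ and a partition of $\NN$ into infinite sets $I_1,I_2,\ldots$ such that
\begin{equation}\label{e:DJ}
\inf_n\|e_n\|>0\quad\text{and}\quad\sup_{j,m}\Big\|\sum_{n\in I_j,\ n\le m}e_n\Big\|<\infty.
\end{equation}
\end{fact}

We also need three elementary lemmas.

\begin{lemma}\label{l:coord}
Let $X$ be separable, and let $(e_n)$ be a basic sequence in $X$ with $\inf\|e_n\|>0$. There is a bounded weak$^*$ null sequence $(e_n^*)$ in $X^*$, biorthogonal to $(e_n)$, such that
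\[
D:=\{x\in X\mid\scal{x}{e_n^*}=0\text{ for all but finitely many }n\}
\]
is dense in $X$.
\end{lemma}

\begin{proof}
Let $Y$ be the closed span of $(e_n)$. The coefficient functionals $f_n\in Y^*$ are bounded, say by $K_0$, and tend to $0$ pointwise. Choose finite-dimensional subspaces $\{0\}=F_0\subseteq F_1\subseteq\cdots$ with $F_m\cap Y=\{0\}$ and $Y+\bigcup_mF_m$ dense in $X$. Let $f_{n,m}$ be the extension of $f_n$ to $Y\oplus F_m$ that vanishes on $F_m$.

Fix $m$. The $F_m$-components of the points of the unit ball of $Y\oplus F_m$ form a totally bounded set. So this ball has finitely many points $y_l+h_l$ such that each of its points $y+h$ satisfies $\|h-h_l\|\le1$, and hence $\|y-y_l\|\le3$, for some $l$. It follows that $\limsup_n\|f_{n,m}\|\le3K_0$.

Now choose $m(n)\to\infty$ so slowly that $\|f_{n,m(n)}\|\le3K_0+1$ for all $n$, and let $e_n^*$ be a Hahn--Banach extension of $f_{n,m(n)}$. The subspace $D$ contains every $e_n$ and every $F_m$, so it is dense. Consequently $(e_n^*)$ is weak$^*$ null.
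\end{proof}

\begin{lemma}\label{l:zorn}
Let $T\colon X\To X^*$ be a linear relation with graph $L$.
\begin{enumerate}
\item If $T$ is symmetric, then it is self-adjoint if and only if it has no proper symmetric extension.
\item If $T$ is skew, then $g\in Z$ is monotonically related to $L$ if and only if $g\in L^\perp$ and $q(g)\ge0$.
\item If $T$ is skew and has no proper skew extension, then $T$ or $-T$ is maximally monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The subspace $L+\RR(x,x^*)$ is symmetric exactly when $\scal{x}{a^*}=\scal{a}{x^*}$ for all $(a,a^*)\in L$.

(ii): Use $q(g-l)=q(g)-\pair{l}{g}$ for $l\in L$.

(iii): Every $g\in L^\perp\cap Z$ with $q(g)=0$ lies in $L$, since $L+\RR g$ is skew. Suppose that neither $T$ nor $-T$ is maximally monotone. Then (ii) yields $g,h\in L^\perp\cap Z$ with $q(g)>0>q(h)$. For some $\tau>0$, the point $l:=g+\tau h$ has $q(l)=0$, so $l\in L$. Then $\tau^2q(h)=q(l-g)=q(g)$, which is absurd.
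\end{proof}

\begin{lemma}\label{l:lift}
Let $Y$ be a closed subspace of $X$. For $T\colon Y\To Y^*$ define $T^X\colon X\To X^*$ by
\[
\gra T^X:=\{(y,x^*)\in Y\times X^*\mid(y,x^*|_Y)\in\gra T\}.
\]
Then $|T^Xy|=|Ty|$ and $(T_1+tT_2)^X=T_1^X+tT_2^X$ for $t\in\RR$. The map $T\mapsto T^X$ is injective. It preserves inclusions, closures, linearity, the codimension of one linear graph in another, $\sigma$-symmetry, self-adjointness and maximal monotonicity.
\end{lemma}

\begin{proof}
The set $\gra T^X$ is the preimage of $\gra T$ under the quotient map $Y\times X^*\to Y\times Y^*$. This gives all but the last two assertions. For those, note that the values of $T^X$ are invariant under translation by $Y^\perp$. Hence any $(x,x^*)$ that passes the test for self-adjointness, or is monotonically related to $\gra T^X$, has $x\in Y$. Then $(x,x^*|_Y)$ passes the same test for $T$.
\end{proof}

\section{Our main result}\label{s:main}

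Two lemmas prepare the positive half. The Br\'ezis--Browder theorem (see \cite{BB}) says that $q\le0$ on $(\gra A)^\perp$ when $X$ is reflexive and $A$ is a maximally monotone linear relation. The first lemma is a substitute for this inequality.

\begin{lemma}\label{l:defect}
Let $X$ be quasi-reflexive, and let $A$ be a maximally monotone linear relation. Then there is $M\ge0$ such that
\[
\scal{y^{**}}{y^*}\le M\|y^{**}\|^2,\quad\forall(y^{**},y^*)\in(\gra A)^\perp.
\]
\end{lemma}

\begin{proof}
Set $L:=\gra A$, $G:=L^\perp=(Z/L)^*$ and $G_0:=G\cap Z$. The subspace $G_0$ is closed and has finite codimension in $G$.

We have $q\le0$ on $G_0$. Indeed, if $g\in G_0$ and $q(g)>0$, then $q(g-l)=q(g)+q(l)>0$ for all $l\in L$. Maximality gives $g\in L$, and the choice $l=g$ is a contradiction.

Next we claim that
\begin{equation}\label{e:total}
\text{every $w=(x,x^*)\in Z$ that annihilates $G_0$ belongs to $L$.}
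\end{equation}
The functional $\pair{w}{\cdot}$ on $G$ factors through $(y^{**},y^*)\mapsto y^{**}+X$. So it equals $(y^{**},y^*)\mapsto\psi(y^{**})$ for some $\psi\in X^{***}$ vanishing on $X$. In other words, $(x,x^*-\psi)\in L^{\perp\perp}$. By Goldstine's theorem, there is a bounded net $(a_\alpha,a_\alpha^*)$ in $L$ with $a_\alpha\to x$ weakly and $a_\alpha^*\to x^*$ weak$^*$. Passing to convex combinations of tails, we may assume that $a_\alpha\to x$ in norm. Fact~\ref{f:closed} now gives \eqref{e:total}.

By \eqref{e:total}, Fact~\ref{f:Dix} applies with $W=Z/L$ and $V=G_0$. Combining it with the Cauchy--Schwarz inequality for $-q$ on $G_0$, we get
\[
\gamma\operatorname{dist}(g,L)\le\sup_{h\in G_0,\ \|h\|_{Z^*}\le1}\pair{g}{h}\le2\sqrt{-q(g)},\quad\forall g\in G_0.
\]
Write $G=G_0\oplus F$ with $\dim F<\infty$. For $g\in G_0$ and $v=(v^{**},v^*)\in F$ we have $|\pair{g}{v}|\le\operatorname{dist}(g,L)\|v\|$. Thus
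\[
q(g+v)\le q(g)+2\gamma^{-1}\sqrt{-q(g)}\,\|v\|+\|v\|^2\le(\gamma^{-2}+1)\|v\|^2.
\]
Finally, $v\mapsto\operatorname{dist}(v^{**},X)$ is a norm on the finite-dimensional space $F$, and $\operatorname{dist}(v^{**},X)\le\|y^{**}\|$ when $g+v=(y^{**},y^*)$.
\end{proof}

The second lemma is a quantitative form of the ``almost negative alignment'' studied in \cite{Si}. Its proof adapts the usual variational proof of the Br\'ezis--Browder theorem.

\begin{lemma}\label{l:align}
Let $X$ and $A$ be as in Lemma~\ref{l:defect}, and let $z\in\overline{\dom A}\setminus\dom A$. Then there are $M'\ge0$ and a sequence $(a_n,a_n^*)$ in $\gra A$ such that $a_n\to z$ and
\[
\scal{a_n-z}{a_n^*}\le-\|a_n-z\|\,\|a_n^*\|+M'\|a_n-z\|^2.
\]
\end{lemma}

\begin{proof}
Set $N:=2M+1$, let $0<\lambda\le1/(9N)$, and put $L_\lambda:=\gra(\lambda A)$. This subspace is closed and misses $(z,0)$, so $\varepsilon:=\frac\lambda3\operatorname{dist}((z,0),L_\lambda)>0$. On $L_\lambda$, the function
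\[
f(a,p):=\scal{a-z}{p}+\tfrac12\|a-z\|^2+\tfrac12\|p\|^2
\]
is continuous and nonnegative. It is convex because $q\ge0$ on $L_\lambda$. Ekeland's principle gives $(a,p)\in L_\lambda$ minimizing $f+\varepsilon\|\cdot-(a,p)\|$ on $L_\lambda$. Write
\[
r:=\|a-z\|,\qquad s:=\|p\|,\qquad\rho:=r+s,
\]
and note that $\varepsilon\le\lambda\rho/3$.

By the subdifferential sum rule and the Hahn--Banach theorem,
\[
(y^{**},y^*):=(a-z+u^{**}+e^{**},\ p+u^*+e^*)\in L_\lambda^\perp
\]
for some $u^*,e^*\in X^*$ and $u^{**},e^{**}\in X^{**}$ with
\[
\|u^*\|=r,\quad\scal{a-z}{u^*}=r^2,\quad\|u^{**}\|=s,\quad\scal{u^{**}}{p}=s^2,\quad\|e^*\|,\|e^{**}\|\le\varepsilon.
\]
Since $(y^{**},y^*/\lambda)\in(\gra A)^\perp$, Lemma~\ref{l:defect} yields
\[
\scal{a-z}{p}+r^2+s^2-rs-2\varepsilon\rho-\varepsilon^2\le\scal{y^{**}}{y^*}\le\lambda M(\rho+\varepsilon)^2\le2\lambda M\rho^2.
\]
As $2\varepsilon\rho+\varepsilon^2\le\lambda\rho^2$, we obtain
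\begin{equation}\label{e:key}
\big(\scal{a-z}{p}+rs\big)+(r-s)^2\le\lambda N\rho^2\le\rho^2/9.
\end{equation}
Both terms on the left are nonnegative. Hence $|r-s|\le\rho/3$, and so $\rho\le3r$. Dividing \eqref{e:key} by $\lambda$ shows that $(a,p/\lambda)\in\gra A$ satisfies the required inequality with $M'=9N$.

It remains to show that $\rho\to0$ as $\lambda\downarrow0$. Since $rs+(r-s)^2\ge\rho^2/4$, \eqref{e:key} gives $\scal{a-z}{p}\le-\rho^2/8$. For $(c,c^*)\in\gra A$, monotonicity gives $\scal{a-c}{p}\ge\lambda\scal{a-c}{c^*}$. Therefore
\[
\rho^2/8\le\|c-z\|\rho+\lambda(\rho+\|c-z\|)\|c^*\|.
\]
Thus $\limsup_{\lambda\downarrow0}\rho\le8\|c-z\|$, and $c$ can be taken arbitrarily close to $z$.
\end{proof}

The negative half rests on the next construction. Its building blocks are difference operators, akin to the inverses of the summation operators in \cite[Fact~5.1]{BC} and \cite{Path}. The use of bounded partial sums to force estimates on single coordinates comes from the theory of total nonnorming subspaces \cite{DL,Os}.

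\begin{proposition}\label{p:comb}
Suppose that $X$ is not quasi-reflexive. Let $\sigma\in\{1,-1\}$, and let $\varphi\colon[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. Then there are $\sigma$-symmetric relations $A,B\colon X\To X^*$ with $\dom A\subseteq\dom B$ and the following properties.
\begin{enumerate}
\item $B$ has relative bound zero, and $|Bx|\le\varphi(|Ax|)$ whenever $x\in\dom A$ and $\|x\|\le1$.
\item If $\sigma=-1$, then $A$ and $B$ are maximally monotone, and $A+tB$ has at least two maximally monotone extensions for every real $t\ne0$.
\item If $\sigma=1$, then $A$ and $B$ are self-adjoint, and $A+tB$ has at least two self-adjoint extensions for every real $t\ne0$.
\item If $X$ is separable, then $A$ and $B$ are densely defined and at most single-valued.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $(e_n)$ and $(I_j)$ from Fact~\ref{f:DJ}. If $X$ is not separable, we work in the closed span of $(e_n)$ and then apply Lemma~\ref{l:lift}. So assume that $X$ is separable, and take $(e_n^*)$ and $D$ from Lemma~\ref{l:coord}. Let $K$ bound all $\|e_n\|$, all $\|e_n^*\|$ and the supremum in \eqref{e:DJ}.

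List the vectors indexed by $I_1$, $I_{2j}$ and $I_{2j+1}$, in their natural order, as $(w_i)_{i\ge1}$, $(u_{j,i})_{i\ge1}$ and $(v_{j,i})_{i\ge1}$ respectively. Stars denote the corresponding functionals.

\emph{Step 1: the operator $A$.} Set $c_1:=1$. Given $c_j$, set $d_j:=2^jc_j$ and choose $c_{j+1}\ge2^jd_j$ so large that
\begin{equation}\label{e:weights}
2K^2d_j\min\{1,s/c_{j+1}\}\le2^{-j}\varphi(s),\quad\forall s\ge0.
\end{equation}
This is possible because $\varphi\ge\varphi(0)>0$ and $\varphi(s)\to\infty$. For $f,g\in X^*$, the operator
\[
[f,g]\colon x\mapsto\scal{x}{f}g+\sigma\scal{x}{g}f
\]
is $\sigma$-symmetric. On $D$, define
\begin{align*}
S&:=\sum_{m\ge0}\big[2^mw_{4m+3}^*,\ 2^mw_{4m+1}^*-2^{m+1}w_{4m+5}^*\big],\\
A_0&:=S+\sum_{j\ge1}c_j[w_j^*,u_{j,1}^*]+\sum_{j,i\ge1}c_{2j}\big[v_{j,i}^*,\ u_{j,i}^*-u_{j,i+1}^*\big].
\end{align*}
Only finitely many terms are nonzero at each point of $D$. By Zorn's lemma, $A_0$ has a maximal $\sigma$-symmetric extension $A$. A $\sigma$-symmetric relation with dense domain is at most single-valued, so we may treat $A$ as an operator on $\dom A$.

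\emph{Step 2: estimates on $\dom A$.} Telescoping gives
\[
A_0\sum_{i\le m}u_{j,i}=\sigma(c_jw_j^*+c_{2j}v_{j,m}^*),\qquad
A_0\sum_{i\le m}v_{j,i}=c_{2j}(u_{j,1}^*-u_{j,m+1}^*).
\]
Let $x\in\dom A$. If $e$ is either of these two partial sums, then $|\scal{x}{A_0e}|=|\scal{e}{Ax}|\le K\|Ax\|$. Let $m\to\infty$. Since $(e_n^*)$ is weak$^*$ null,
\begin{equation}\label{e:est}
c_j|\scal{x}{w_j^*}|\le K\|Ax\|\quad\text{and}\quad c_{2j}|\scal{x}{u_{j,1}^*}|\le K\|Ax\|,\quad\forall j\ge1.
\end{equation}

\emph{Step 3: the operator $B$.} For $x\in\dom A$, set
\[
B_0x:=-\sum_{j\ge1}d_j[w_{2j}^*,u_{j,1}^*]x.
\]
By \eqref{e:est} and $c_{2j}\ge c_{j+1}$, the $j$th term has norm at most
\[
2K^2d_j\min\{\|x\|,\|Ax\|/c_{j+1}\}.
\]
So the series converges absolutely, $B_0$ is $\sigma$-symmetric, and
\[
\|B_0x\|\le2K^2\Big(2^{-m}\|Ax\|+\sum_{j\le m}d_j\|x\|\Big),\quad\forall m\ge1.
\]
By \eqref{e:weights}, we also have $\|B_0x\|\le\varphi(\|Ax\|)$ when $\|x\|\le1$. Let $B$ be a maximal $\sigma$-symmetric extension of $B_0$. Then (i) and (iv) hold.

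\emph{Step 4: two incompatible extensions.} Fix $t\ne0$ and set $T:=A+tB$. Any absolutely summable family $(\zeta_j)_{j\text{ odd}}$ extends to all of $\NN$ by the rule
\[
\zeta_{2j}:=2^{-j}\zeta_j/t,\qquad\text{that is,}\qquad c_j\zeta_j=td_j\zeta_{2j}.
\]
The extension is absolutely summable, because $|\zeta_{2^lj}|\le2^{1-2^l}|t|^{-l}|\zeta_j|$ for $l\ge0$. Put $z_\zeta:=\sum_j\zeta_jw_j\in X$. For $x\in\dom A$, the $\sigma$-symmetry of $T$ gives
\begin{align}
\sigma\scal{z_\zeta}{Tx}&=\sum_j\zeta_j\scal{x}{Tw_j}\nonumber\\
&=\sum_j(c_j\zeta_j-td_j\zeta_{2j})\scal{x}{u_{j,1}^*}+\sum_{j\text{ odd}}\zeta_j\scal{x}{Sw_j}
=\sum_{j\text{ odd}}\zeta_j\scal{x}{Sw_j}.\label{e:cancel}
\end{align}
The regrouping is legitimate because $c_j\le d_j\le c_{2j}$ and \eqref{e:est} holds.

Set $\alpha_m:=2^m\scal{x}{w_{4m+1}^*}$ and $\beta_m:=2^m\scal{x}{w_{4m+3}^*}$ for $m\ge0$, and $\beta_{-1}:=0$. Since $c_j\ge2^{j-1}$, both sequences tend to $0$ by \eqref{e:est}. Moreover,
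\[
2^{-m}\scal{x}{Sw_{4m+1}}=\sigma(\beta_m-\beta_{m-1}),\qquad
2^{-m}\scal{x}{Sw_{4m+3}}=\alpha_m-\alpha_{m+1}.
\]
Let $z$ be the vector $z_\zeta$ with $\zeta_{4m+1}=2^{-m}$ and $\zeta_{4m+3}=0$. Let $z'$ be the one with $\zeta_{4m+1}=0$ and $\zeta_{4m+3}=2^{-m}$. Then \eqref{e:cancel} telescopes to
\[
\scal{z}{Tx}=0\quad\text{and}\quad\scal{z'}{Tx}=\sigma\scal{x}{w_1^*},\quad\forall x\in\dom A.
\]
Also $\scal{z}{w_1^*}=1$ and $\scal{z'}{w_1^*}=0$. Hence both
\[
L:=\gra T+\RR(z,0)\quad\text{and}\quad L':=\gra T+\RR(z',w_1^*)
\]
are $\sigma$-symmetric.

\emph{Case 1: $\sigma=1$.} No symmetric relation contains both $L$ and $L'$, because $\scal{z}{w_1^*}\ne\scal{z'}{0}$. Zorn's lemma and Lemma~\ref{l:zorn}(i) give (iii).

\emph{Case 2: $\sigma=-1$.} No monotone set contains both $L$ and $L'$, because $\scal{z-z'}{0-w_1^*}=-1$. So $T$ has two maximally monotone extensions. The same holds for $-T$, by using $(-z,0)$ and $(z',-w_1^*)$. Since $t\ne0$ was arbitrary, these conclusions survive a change of sign of $A$ or of $B$, as do (i) and (iv). By Lemma~\ref{l:zorn}(iii), the signs can be chosen to make $A$ and $B$ maximally monotone. This gives (ii).
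\end{proof}

We can now answer Problem~\ref{p:one}.

\begin{theorem}\label{t:main}
For a real Banach space $X$, the following are equivalent.
\begin{enumerate}
\item $X$ is quasi-reflexive.
\item Whenever $A\colon X\To X^*$ is a maximally monotone linear relation and $B$ is a maximally monotone operator strictly dominated by $A$, the sum $A+B$ is maximally monotone.
\item Whenever $A\colon X\To X^*$ is a maximally monotone linear relation and $B$ is a maximally monotone operator dominated by $A$, the sum $A+B$ has exactly one maximally monotone extension.
\item Whenever $A,B\colon X\To X^*$ are self-adjoint relations and $B$ is strictly dominated by $A$, the sum $A+B$ is self-adjoint.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) fails, then so do (ii), (iii) and (iv), by Proposition~\ref{p:comb}. Assume (i). Let $A$ and $B$ be as in (iii), set $L:=\gra(A+B)$, and let $g=(z,z^*)\in Z$. We begin with two observations.

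First, suppose that $z\notin\overline{\dom A}$. Take $b^*\in B0$. By Fact~\ref{f:closed}, $L$ contains $\{0\}\times(b^*+(\dom A)^\perp)$. Hence
\begin{equation}\label{e:outside}
\inf_{l\in L}q(g-l)=-\infty.
\end{equation}

Second, suppose that $z\in\overline{\dom A}\setminus\dom A$. Take $k,C$ from \eqref{e:dom}, take $(a_n,a_n^*)$ from Lemma~\ref{l:align}, and let $b_n^*\in Ba_n$ have least norm. For large $n$ we have $\|b_n^*\|\le k\|a_n^*\|+C$. So the points $l_n:=(a_n,a_n^*+b_n^*)\in L$ satisfy
\begin{equation}\label{e:boundary}
q(g-l_n)\le\|a_n-z\|\Big(-(1-k)\|a_n^*\|+C+\|z^*\|+M'\|a_n-z\|\Big).
\end{equation}

(iii): We have
\begin{equation}\label{e:NI}
\inf_{l\in L}q(g-l)\le0,\quad\forall g\in Z.
\end{equation}
This is trivial when $z\in\dom A$, and otherwise follows from \eqref{e:outside} or \eqref{e:boundary}. A standard argument finishes the proof. Let $g_1,g_2$ be monotonically related to $L$. For every $l\in L$,
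\[
q\big(\tfrac12(g_1+g_2)-l\big)=\tfrac12q(g_1-l)+\tfrac12q(g_2-l)-\tfrac14q(g_1-g_2)\ge-\tfrac14q(g_1-g_2).
\]
By \eqref{e:NI}, $q(g_1-g_2)\ge0$. So the points monotonically related to $L$ form a monotone set. This set contains every monotone extension of $L$, so it is the only maximal one.

(ii): Now let the domination be strict, and let $g=(z,z^*)$ be monotonically related to $L$. By \eqref{e:outside}, $z\in\overline{\dom A}$. Suppose that $z\notin\dom A$. In \eqref{e:boundary}, the left side is nonnegative, $a_n\ne z$ and $k<1$. Thus $(a_n^*)$ is bounded and has a weak$^*$ cluster point. Fact~\ref{f:closed} gives $z\in\dom A$, a contradiction.

We may therefore fix $a^*\in Az$. With $C$ as in \eqref{e:dom} at $z$, the set
\[
Q:=\{b^*\in Bz\mid\|b^*\|\le\|a^*\|+C\}
\]
is nonempty, convex and weak$^*$ compact. We apply Minty's device. Let $(d,d^*)\in\gra A$. For small $\tau>0$, choose $b_\tau^*\in B(z+\tau d)$ with $\|b_\tau^*\|\le\|a^*+\tau d^*\|+C$. Since $g$ is monotonically related to $L$,
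\[
\scal{d}{a^*+\tau d^*+b_\tau^*-z^*}\ge0.
\]
By Fact~\ref{f:closed}, any weak$^*$ cluster point of $b_\tau^*$ as $\tau\downarrow0$ lies in $Q$. Hence
\[
\scal{d}{z^*-a^*}\le\max_{b^*\in Q}\scal{d}{b^*}
\]
for all $d\in\dom A$, and by continuity for all $d\in\overline{\dom A}$. Therefore no element of $X$ strictly separates $z^*-a^*$ from the weak$^*$ closed convex set $Q+(\dom A)^\perp$. We conclude that $z^*\in a^*+A0+Q\subseteq Az+Bz$.

(iv): Give $X\times X$ the $\ell^2$-sum norm. This space is quasi-reflexive. For a symmetric relation $T$ on $X$, define a skew relation $\widetilde T$ on $X\times X$ by
\[
\gra\widetilde T:=\{((x,y),(-y^*,x^*))\mid(x,x^*),(y,y^*)\in\gra T\}.
\]
A point $((x,y),(-y^*,x^*))$ annihilates $\gra\widetilde T$ exactly when $\scal{x}{a^*}=\scal{a}{x^*}$ and $\scal{y}{a^*}=\scal{a}{y^*}$ for all $(a,a^*)\in\gra T$. By Lemma~\ref{l:zorn}(ii), $\widetilde T$ is maximally monotone if $T$ is self-adjoint. The converse follows from Lemma~\ref{l:zorn}(i), since a proper symmetric extension of $T$ gives a proper skew extension of $\widetilde T$.

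Let $A,B$ be as in (iv). We have $|\widetilde T(x,y)|^2=|Tx|^2+|Ty|^2$. By Minkowski's inequality, \eqref{e:lin} passes from $A,B$ to $\widetilde A,\widetilde B$ with the same constants. By (ii) on $X\times X$, the relation $\widetilde A+\widetilde B=\widetilde{A+B}$ is maximally monotone. So $A+B$ is self-adjoint.
\end{proof}

\begin{example}
Assertions (ii)--(iv) of Theorem~\ref{t:main} hold in James's space under every equivalent norm. They fail in $c_0$, $\ell^1$, $L^1[0,1]$ and $C[0,1]$. They do so even for densely defined linear operators with $\|Bx\|\le\log(2+\|Ax\|)$ for all $x\in\dom A$ of norm at most one.
\end{example}

\begin{remark}
The skew pair of Proposition~\ref{p:comb} also satisfies Simons' condition, quoted in \cite[Fact~3.4]{BC}, with $F_1,F_2$ the Fitzpatrick functions of $A,B$. Indeed, let $(x,x^*)\in\gra A$ and $(y,y^*)\in\gra B$ satisfy $x\ne y$ and $\scal{x-y}{y^*}=\|x-y\|\,\|y^*\|$. Monotonicity of $B$ gives $\|y^*\|\le|Bx|\le\frac12\|x^*\|+C\|x\|$. Hence $\|y^*\|\le\|x^*+y^*\|+2C\|x\|$. So \cite[Theorem~34.3]{Si} fails, even for linear relations, in every space that is not quasi-reflexive.
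\end{remark}

\section{Resolution of Problem~\ref{p:two}}\label{s:end}

If $X$ is not quasi-reflexive, Proposition~\ref{p:comb} shows that the sum need not even determine its maximal extension. For the remaining spaces the answer is quantitative. The example in part (ii) below is modelled on the diagonal operators that Fonf, Lin and Wojtaszczyk \cite{FLW} used in ergodic theory.

\begin{theorem}\label{t:end}
Suppose that $n:=\dim X^{**}/X<\infty$.
\begin{enumerate}
\item Let $A,B$ be maximally monotone linear relations, with $B$ dominated by $A$. Then the unique maximally monotone extension $T$ of $A+B$ is a linear relation, and
\[
\dim\big(\gra T\,/\,\overline{\gra(A+B)}\big)\le n.
\]
\item For some equivalent norm on $X$, equality holds in {\rm(i)} for a pair of maximally monotone skew relations with $|Bx|\le|Ax|$ on $\dom A$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): If $g$ is monotonically related to a monotone subspace, then adding $\RR g$ to that subspace preserves monotonicity. By Zorn's lemma, $A+B$ thus has a linear maximally monotone extension. By Theorem~\ref{t:main}(iii), this extension is $T$.

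Set $L:=\gra(A+B)$. Let $g\in\gra T$ and $h\in L^\perp\cap Z$. By \eqref{e:NI},
\[
0\ge\inf_{l\in L}q(g+\tau h-l)\ge\tau\pair{g}{h}+\tau^2q(h),\quad\forall\tau\in\RR.
\]
Hence $\pair{g}{h}=0$. So $(\gra T)^\perp$ contains $L^\perp\cap Z$, which has codimension at most $n$ in $L^\perp$. The bound follows because $L^\perp/(\gra T)^\perp$ is the dual of $\gra T/\overline L$.

(ii): If $n=0$, take $A=B=0$. Let $n\ge1$. Write $X^{**}=X\oplus\Phi$, let $\psi_1,\ldots,\psi_n$ be a basis of $\Phi$, and choose $f_1,\ldots,f_n\in X^*$ biorthogonal to it. Take $V\subseteq X^*$ and $\gamma$ from Fact~\ref{f:Dix}.

We first run Mazur's construction in blocks. For each finite $\Lambda\subseteq V$, Helly's lemma gives $x_1,\ldots,x_n\in X$ that annihilate $\Lambda$ and satisfy
\begin{equation}\label{e:helly}
\|x_i\|\le2\|\psi_i\|,\qquad\scal{x_i}{f_j}=\delta_{ij}.
\end{equation}
Choose such blocks successively. At each stage, enlarge $\Lambda$ within the unit ball of $V$ so that $\max_{v\in\Lambda}\scal{x}{v}\ge\frac\gamma2\|x\|$ on the span of the earlier blocks. The projections onto initial sets of blocks then have norm at most $2/\gamma$. Within a block, the coefficients are given by $f_1,\ldots,f_n$. So the blocks, listed in order, form a bounded basic sequence $(y_k)$.

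Let $Y$ be its closed span, $y_k^*\in Y^*$ its coefficient functionals, and $P_k$ its basis projections, with $P_0=0$. Let $H$ be the norm closed span of $(y_k^*)$. Every element of $H$ tends to $0$ along $(y_k)$. By \eqref{e:helly}, no nontrivial combination of the $f_j$ does. Hence
\begin{equation}\label{e:codim}
\dim Y^*/H\ge n.
\end{equation}
Renorm $Y$ by $y\mapsto\sup_{k\ge0}\|y-P_ky\|$, and extend this norm to an equivalent norm on $X$. Now $\|I-P_k\|\le1$ for all $k$. By Lemma~\ref{l:lift} and (i), it suffices to construct relations on $Y$ for which the codimension is at least $n$.

For a real sequence $\mu=(\mu_m)_{m\ge1}$, let $\gra T_\mu$ consist of all $(y,y^*)\in Y\times Y^*$ with
\[
\scal{y_{2m}}{y^*}=\mu_m\scal{y}{y_{2m-1}^*},\qquad
\scal{y_{2m-1}}{y^*}=-\mu_m\scal{y}{y_{2m}^*},\quad\forall m\ge1.
\]
Then $T_\mu$ is at most single-valued, and expanding $y$ in the basis shows that it is skew. The defining equations say that $(y,y^*)$ annihilates the points $(y_{2m},-\mu_my_{2m-1}^*)$ and $(y_{2m-1},\mu_my_{2m}^*)$, which lie in $\gra T_\mu$. So $T_\mu$ is maximally monotone by Lemma~\ref{l:zorn}(ii).

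Let $A$, $B$ and $T$ correspond to $\mu_m=4^m$, $2^m-4^m$ and $2^m$ respectively. Set
\[
E:=\sum_{m\ge1}2^{-m-1}P_{2m}.
\]
This operator multiplies $y_{2m-1}$ and $y_{2m}$ by $2^{-m}$. Hence every $y\in\dom A$ lies in $\dom B\cap\dom T$, with
\[
By=-(I-E)^*Ay\quad\text{and}\quad(A+B)y=Ty=E^*Ay.
\]
The operator $I-E=\frac12I+\sum_{m\ge1}2^{-m-1}(I-P_{2m})$ has norm at most $1$, so $\|By\|\le\|Ay\|$. Since $\ran E^*\subseteq H$, the closure of $\gra(A+B)$ lies in $Y\times H$. On the other hand, $T$ is onto, because every $y^*\in Y^*$ is the image of
\[
\sum_{m\ge1}2^{-m}\big(\scal{y_{2m}}{y^*}y_{2m-1}-\scal{y_{2m-1}}{y^*}y_{2m}\big).
\]
Thus $(y,y^*)\mapsto y^*+H$ maps $\gra T$ onto $Y^*/H$ and vanishes on $\overline{\gra(A+B)}$. By \eqref{e:codim}, the codimension is at least $n$.
\end{proof}

\begin{corollary}
A real Banach space $X$ is reflexive if and only if the following holds for every equivalent norm on $X$: whenever $A,B\colon X\To X^*$ are maximally monotone linear relations and $B$ is dominated by $A$, the norm closure of $A+B$ is maximally monotone.
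\end{corollary}

\begin{proof}
Use Theorem~\ref{t:end}(i) if $X$ is reflexive, Theorem~\ref{t:end}(ii) if $0<\dim X^{**}/X<\infty$, and Proposition~\ref{p:comb} otherwise. In the last case, every maximally monotone extension of $A+B$ contains its closure, so a maximal closure would be the only such extension.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} holds for the given norm of $X$, whereas Theorem~\ref{t:end}(ii) uses a renorming. We do not know whether the bound $\dim X^{**}/X$ is attained for every norm.
\end{remark}

\end{document}
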